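# Splitting the decision: What is a loss predictor worth when actions are divisible?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei, Luo and Agarwal (2020) studied contextual bandits over $T$ rounds with a loss predictor of total squared error $\mathcal E$, and found three obstacles. The predictor is useless once $\mathcal E\ge\sqrt T$, no algorithm is optimal without knowing $\mathcal E$, and choosing among $M\le\sqrt T$ predictors costs $\Omega(M)$. We ask what happens if the learner may split each decision between actions while still observing a single number, her total loss. Splitting does not improve the $\sqrt T$ worst-case rate, yet it removes all three obstacles. Up to logarithmic factors, we show that:

1. the minimax regret is $\min\{\sqrt{\mathcal E}\,T^{1/6},(\mathcal ET)^{1/4}\}$;
2. this rate is attainable without knowing $\mathcal E$;
3. with $M$ predictors whose best has unknown error $\mathcal E^*$, regret $(\mathcal E^*T)^{1/4}+\ln M$ is attainable.

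We also determine the rate when each decision has only $k$ shares. Among convex action sets, the simplex has the worst dependence on $T$ and $\mathcal E$. On the $\ell_q$ ball, $1<q\le2$, the exponent $1/6$ becomes $\frac{2-q}{8-2q}$, which vanishes for the Euclidean ball.

## 1 Introduction

Suppose that an online learner receives a prediction $m_t$ of the loss vector $\ell_t$ before each round, and let $\mathcal E=\sum_t\|\ell_t-m_t\|_\infty^2$. Without contexts, regret of order $\sqrt{\mathcal E}$ is attainable with finitely many actions (Wei and Luo, 2018) and on convex action sets (Rakhlin and Sridharan, 2013). With contexts and a general policy class, Wei, Luo and Agarwal (2020), henceforth WLA, showed that the optimal regret is $\min\{\sqrt{\mathcal E}T^{1/4},\sqrt T\}$.

In their lower bounds, the predictor discourages one action in many contexts and is wrong in one of them. Checking a context requires playing the action in full. Many decisions, however, are divisible: a budget, an order or a batch of traffic can be split, even if only the overall outcome is measured. A learner could then check an action with a small dose. The resulting signal is small, but a good predictor also makes the background against which it is read small.

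We determine how much this helps. Our results are listed below and in Table 1.

| Action set | Predictors | Lower bound | Upper bound |
|---|---|---|---|
| pure actions (WLA) | one, known $\mathcal E$ | $\min\{\sqrt{\mathcal E}T^{1/4},\sqrt T\}$ | same |
| simplex | one, known or unknown $\mathcal E$ | $\min\{\sqrt{\mathcal E}T^{1/6},(\mathcal ET)^{1/4}\}$ [Thm 1] | same [Thms 6, 7] |
| any compact convex set | one, known $\mathcal E$ | depends on the set | as for the simplex [Thm 8] |
| $\ell_q$ ball, $1<q\le2$ | one, known $\mathcal E$ | $\min\{\sqrt{\mathcal E}T^{\frac{2-q}{8-2q}},\mathcal E^{\frac q4}T^{\frac{2-q}4}\}$ [Thm 2] | same [Thm 8] |
| simplex | $M$, unknown $\mathcal E^*$ | $(\mathcal E^*T)^{1/4}$ for large $M$ [Thm 3] | $(\mathcal E^*T)^{1/4}+\ln M$ [Thm 9] |

*Table 1: Regret rates, omitting additive constants, powers of $\ln T$, and the dependence on the numbers of actions and policies. All bounds hold in both adversarial and i.i.d. environments.*

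- (Section 3) For every number $k$ of shares, we determine the minimax regret in all parameters, up to a logarithmic factor. The case $k=1$ gives the rate of WLA, and about $T^{1/3}$ shares give the full benefit of splitting. With unrestricted splitting, the predictor helps whenever $\mathcal E=o(T)$, and $\mathcal E$ need not be known.
- (Section 4) The exponent of $T$ depends on the geometry of the action set. It is at most $1/6$ for every convex set, and the $\ell_q$ balls realize every value in $[0,1/6)$. On the Euclidean ball, every finite policy class admits regret of order $\sqrt{\mathcal E}$.
- (Section 5) With unrestricted splitting, the regret depends only logarithmically on the number of predictors.

**Techniques.** We use the action remapping of WLA together with two further ideas.

- *Dilution* replaces a rare full play of an action by more frequent small doses, each with a matching control. The mean action does not change.
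- *One-sided truncation* replaces any oversized estimate, of either sign, by a fixed bonus. Background error therefore cannot erase the evidence in favor of a policy. The cost of the bonuses is bounded by an observable convex function of the prediction, which allows us to tune parameters and combine predictors online.

**Related work.** Without predictions, our protocol is the linear bandit with expert advice, where Bubeck, Cesa-Bianchi and Kakade (2012) obtain regret $O(\sqrt{KT\ln N})$ in dimension $K$ with $N$ experts. Shamir (2015) showed that convexifying an action set can change a bandit problem, since finitely valued losses can be decoded from one observation. Our losses are arbitrary reals, and we use no decoding. Bubeck, Cohen and Li (2018) show that the geometry of $\ell_q$ balls affects the dependence on dimension in non-contextual problems.

Existing second-order bounds for contextual problems restrict the losses or the contexts. Olkhovskaya et al. (2023) assume losses linear in log-concave contexts. Jia et al. (2024) and Pacchiano (2024) assume realizability and pay for the eluder dimension. We allow any finite policy class and arbitrary contexts. To our knowledge, the best previous rate in this generality is that of WLA.

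Several ingredients are borrowed. Optimistic updates, and treating the choice of prediction as a second online problem, come from Rakhlin and Sridharan (2013); see also Bubeck et al. (2019) and Ito et al. (2020). Weights with several learning rates follow Bubeck et al. (2017) and Chen, Luo and Wei (2021). Optimistically biased estimates go back to Auer et al. (2002). Our lower bounds combine the construction of WLA with shared masking noise, a standard device for linear bandits (see Shamir, 2015).

## 2 Problem Description and Lower Bounds

For $k\in\mathbb N$, let $\Delta_{K,k}$ consist of the probability vectors in $\mathbb R^K$ whose entries are multiples of $1/k$. Let $\Delta_{K,\infty}$ be the whole simplex. In round $t$ the learner sees a context $x_t$ and a prediction $m_t\in[0,1]^K$. She picks $a_t\in\Delta_{K,k}$ and observes only her loss $\langle a_t,\ell_t\rangle$, where $\ell_t\in[0,1]^K$. For a known class $\Pi$ of at most $N$ maps from contexts to $[K]$,
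$$\mathrm{Reg}=\max_{\pi\in\Pi}\ \mathbb E\sum_{t=1}^T\big(\langle a_t,\ell_t\rangle-\ell_t(\pi(x_t))\big).$$
The case $k=1$ is the problem of WLA.

Write $\varepsilon_t=\ell_t-m_t$. An *adversarial* environment fixes the triples $(x_t,m_t,\ell_t)$ in advance, and $\mathcal E=\sum_t\|\varepsilon_t\|_\infty^2$. A *stochastic* environment draws them i.i.d., and $\mathcal E$ is the expectation of this sum. Put $d=K\ln N$, and assume $K\ge2$, $N\ge3$ and $T\ge4d$.

Our rates belong to one family. For $q\in[0,2]$ and $0\le V\le T$, define
$$\alpha_q=(d^2T^{2-q})^{\frac1{4-q}},\qquad R_q(V)=\min\big\{\sqrt{\alpha_qV},\ \alpha_q^{1-q/4}V^{q/4}\big\}.$$
Then $d\le\alpha_q\le\sqrt{dT}$, and the first term attains the minimum when $V\le\alpha_q$. The function $R_0$ is the rate of WLA, while
$$R_1(V)=\min\big\{\sqrt V(d^2T)^{1/6},\ (d^2TV)^{1/4}\big\},\qquad R_2(V)=\sqrt{dV}.$$
Also let $\Gamma_k(V)=\min\{\sqrt V(dT/k)^{1/4},\sqrt{dT/k}\}$, with $\Gamma_\infty=0$.

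**(Q1)** *What is the optimal regret with divisible actions, and must $\mathcal E$ be known to attain it?*

Below, $\widetilde\Omega$ hides a factor $1/\sqrt{\ln(KT)}$. The lower bounds are proved in Appendix B.

**Theorem 1.** *Let $N\ge KT$. There is a class of at most $N$ policies such that, for every $k\le\infty$, every $V\in(0,T]$ and every algorithm, some environment with $\mathcal E\le V$ forces $\mathrm{Reg}=\widetilde\Omega(R_1(V)+\Gamma_k(V))$. The environment can be chosen stochastic or adversarial.*

For intuition, take $T/n$ contexts that occur $n$ times each. The predictor says that action 2 is worse by $\sigma$ everywhere, but in one context it is better by $\sigma$. Add noise of size $\nu\approx\sqrt{V/T}$ to all actions alike. Checking a context takes a dose of about $\nu/\sigma$ and costs $\nu$. The learner thus pays either $\nu T/n$ for checking or $n\sigma$ for not checking. With $n\sigma^2\approx V$, these balance at $n\approx T^{1/3}$.

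**Other action sets.** Now let the learner and the policies choose from a compact convex set $\mathcal A\subset\mathbb R^K$. Define $\|v\|=\max_{a\in\mathcal A}|\langle a,v\rangle|$, assume $\|\ell_t\|,\|m_t\|\le1$, and measure $\mathcal E$ with $\|\cdot\|$. For the simplex this is the maximum norm.

**(Q2)** *How does the shape of the action set affect the dependence on $T$?*

**Theorem 2.** *Let $\mathcal A$ be the unit $\ell_q$ ball, $1<q\le2$, and let $N\ge KT$. There is a class of at most $N$ policies such that, for every $V\in(0,T]$ and every algorithm, some environment of either type with $\mathcal E\le V$ forces $\mathrm{Reg}=\widetilde\Omega(R_q(V)/\sqrt K)$.*

**Multiple predictors.** Returning to $\Delta_{K,k}$, suppose that $M$ predictions $m_t^1,\dots,m_t^M$ are shown in each round. Let $\mathcal E^*$ be the smallest of their total errors.

**(Q3)** *Does splitting permit a logarithmic dependence on $M$?*

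It does, but with many predictors the $\sqrt{\mathcal E}T^{1/6}$ branch of the rate is lost.

**Theorem 3.** *Let $M\ge N\ge KT$ and $V\in[d^2/T,T]$. For the class of Theorem 1, every $k\le\infty$ and every algorithm, some environment of either type with $\mathcal E^*\le V$ forces $\mathrm{Reg}=\widetilde\Omega\big((d^2TV)^{1/4}+\sqrt{dT/k}\big)$.*

**Other notation.** We write $\mathbf e_i$ for the standard basis vectors, $(x)_+=\max\{x,0\}$, and $\mathbb E_t$ for expectation given everything before the learner's draw in round $t$. Constants in $O(\cdot)$ are absolute.

We prove upper bounds for fixed sequences. For each fixed choice of parameters, the bounds are concave and nondecreasing in the realized error. Conditioning on the sequence and applying Jensen's inequality therefore gives the stochastic case.

## 3 Algorithms for Divisible Actions

An action played with probability $p$ has importance-weighted estimates of size $|\varepsilon|/p$. The usual analysis of exponential weights with rate $\eta$ tolerates negative estimates only up to size $1/\eta$. A policy recommending a rare action can therefore be credited for a favorable error only up to $p/\eta$.

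**Our approach.** Suppose instead that we play the action with probability about $\gamma\gg p$, at dose $p/\gamma$. The rest of the decision goes to a carrier action. The expected exposure is unchanged, but the action's own error is now amplified by only $1/\gamma$. We cancel the carrier's error in expectation with a control, which plays the carrier alone and enters the estimate with the opposite sign.

The carrier's error is still amplified by $1/p$, so estimates must be truncated. Under ordinary clipping, a large carrier error would saturate both probe and control and erase their difference. For $\zeta\in(0,1/2]$, we use
$$\psi_\zeta(z)=\begin{cases}z,&|z|\le\zeta,\\-1,&|z|>\zeta.\end{cases}$$

**Lemma 4.** *Let $Z$ be constant on each of $J$ disjoint events and zero elsewhere. Suppose their probabilities lie in $[w,\rho w]$ and $(J-1)\rho\zeta\le1/2$. Then, for every $\eta>0$,*
$$\mathbb E[\psi_\zeta(\eta Z)]/\eta\le\max\{\mathbb EZ,\ -w/(2\eta)\}.$$

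*Proof.* If no value is truncated, the left side equals $\mathbb EZ$. Otherwise $\mathbb E\psi_\zeta(\eta Z)\le-w+(J-1)\rho w\zeta\le-w/2$. ∎

All our algorithms keep positive weights $W_t(f)$ on a finite set of experts with rates $\eta_f$. Given predicted losses $\mathcal M_t(f)$, and later error estimates $Z_t(f)$, they compute
$$Q_t(f)=W_t(f)e^{-\eta_f(\mathcal M_t(f)-c_t)},\qquad W_{t+1}(f)=Q_t(f)e^{-\psi_\zeta(\eta_fZ_t(f))},\tag{1}$$
where the scalar $c_t$ makes $Q_t$ sum to one.

> **Algorithm 1: Optimistic Exp4 with dilution.**
>
> **Parameters:** $n\in[d,\sqrt{dT}]$ and $\sigma\in(0,2]$. Put $\gamma=(\ln N)/n$, $\mu=n/(KT)$ and $\zeta=1/2$.
>
> **Experts:** Let $\sigma_l=2^l\sigma$ for $l=0,\dots,L$, where $L$ is the first index with $\sigma_L\ge2$. Each pair $f=(\pi,l)$ is an expert with rate $\eta_l=\gamma/(16\sigma_l)$ and initial weight $4^{-l}/N$.
>
> **In round $t$:**
>
> 1. Let $g_t(i)=m_t(i)-\min_jm_t(j)$ and $l_t(i)=\min\{l:g_t(i)\le\sigma_l\}$. Expert $f=(\pi,l)$ recommends $b_t(f)=\pi(x_t)$ if $g_t(\pi(x_t))\le\sigma_l$, and a minimizer of $m_t$ otherwise.
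> 2. Compute $Q_t$ with $\mathcal M_t(f)=m_t(b_t(f))$. Let $\bar p_t$ be the law of $b_t(f)$ for $f\sim Q_t$. With $\mu_t(i)=\mu2^{-l_t(i)}$, set $p_t=(1-\sum_i\mu_t(i))\bar p_t+\mu_t$.
> 3. Let the dose $\theta_t(i)$ be $\min\{1,p_t(i)/\gamma\}$, rounded up to a multiple of $1/k$ if $k<\infty$. Set $r_t(i)=p_t(i)/(4\theta_t(i))$.
> 4. Draw a carrier $j\sim p_t$. Independently, draw a test $(i,s)\in[K]\times\{\pm1\}$ with probability $r_t(i)$ each, and no test with the remaining probability. Play $(1-\theta_t(i))\mathbf e_j+\theta_t(i)\mathbf e_i$ if the test is $(i,+1)$, and $\mathbf e_j$ in all other cases.
> 5. Compute $y_t=\langle a_t,\ell_t-m_t\rangle$. Update by (1) with $Z_t(f)=\frac{4sy_t}{p_t(i)}\mathbb 1[b_t(f)=i]$, or with $Z_t=0$ if there was no test.

Step 1 is the remapping of WLA, run at several thresholds. The levels $l>0$ are needed only for unknown $\mathcal E$.

If action $i$ is tested in round $t$, define the *charge* of a vector $v\in[0,1]^K$ by
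$$H_t(v)=\frac{\langle a_t,\ell_t-v\rangle^2}{p_t(i)/\eta_{l_t(i)}+|\langle a_t,\ell_t-v\rangle|}.$$
Set $H_t=0$ if there is no test. This function is observable, takes values in $[0,1]$, and is convex, because $y\mapsto y^2/(c+|y|)$ is convex for $c>0$.

**Lemma 5.** *Run Algorithm 1, allowing $m_t$ to depend on the past. For every $\pi\in\Pi$, every stopping time $\tau\le T$, and every level $l$ with $2^l\le kn^2/(dT)$,*
$$\mathbb E\sum_{t\le\tau}\big(\langle a_t,\ell_t\rangle-\ell_t(\pi(x_t))\big)\le66(l+1)n\sigma_l+\mathbb E\sum_{t\le\tau}\Big(3\big(2\|\varepsilon_t\|_\infty-\sigma_l\big)_++512H_t(m_t)\Big).$$
*Moreover, for every $v$ determined before the draw in round $t$,*
$$\mathbb E_tH_t(v)\le\frac{d^2T}{32\sigma n^3}\|\ell_t-v\|_\infty^2.$$

Tuning $n$ and $\sigma$ matches Theorem 1. The proofs for this section are in Appendix C.

**Theorem 6.** *For every $k\le\infty$, if $\mathcal E\le V$ for a known $V\in(0,T]$, then Algorithm 1 can be tuned so that $\mathrm{Reg}\le85\,(R_1(V)+\Gamma_k(V))$.*

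Since $\Gamma_k\le R_1$ for $k\ge(T/d)^{1/3}$, finer splitting does not improve the rate. The algorithm never mixes more than two actions.

**Adaptive version with unknown $\mathcal E$.** We run in epochs with doubling budgets $B_0,2B_0,\dots,\sqrt{dT}$, where $B_0\in(1/2,1]$. An epoch with budget $B$ uses a fresh copy of Algorithm 1 with $n=\max\{\alpha_1,B\}$ and $\sigma=B/n$. Unless $B$ is the last budget, the epoch ends as soon as its charges $H_t(m_t)$ sum to more than $B$.

The charges can miss errors on actions that receive tiny doses, so $\sigma$ may remain too small. The higher levels cover this case.

**Theorem 7.** *For $k=\infty$, this algorithm needs no knowledge of $\mathcal E$ and has $\mathrm{Reg}=O\big((R_1(\mathcal E)+1)\ln^2T\big)$.*

## 4 Algorithms for Convex Action Sets

On a general convex set we keep update (1) and change the probes. The relevant quantity is the cost of moving a distance $\theta$ from the predicted best action in an informative direction. It is of order $1$ for pure actions, $\theta$ at a vertex of the simplex, and $\theta^q$ at a pole of the $\ell_q$ ball. This exponent is the index of $R_q$.

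> **Algorithm 2: Dilution on a convex set.**
>
> **Parameters:** $n\in[\ln N,\sqrt{T\ln N}]$ and $\sigma\in(0,4]$. Put $\gamma=(\ln N)/n$, $\mu=n/T$, $\eta=\gamma/(2C\sigma)$ and $\zeta=1/(4K\rho)$, with $C,\rho$ given in Appendix D. The experts are the policies, each with rate $\eta$ and initial weight $1/N$.
>
> **In round $t$:**
>
> 1. Let $\mathcal C_t=\{a\in\mathcal A:\langle a,m_t\rangle\le\min_{a'\in\mathcal A}\langle a',m_t\rangle+\sigma\}$. Let $b_t(\pi)$ be $\pi(x_t)$ if that lies in $\mathcal C_t$, and a minimizer of $\langle\cdot,m_t\rangle$ otherwise.
> 2. Compute $Q_t$ with $\mathcal M_t(\pi)=\langle b_t(\pi),m_t\rangle$.
> 3. Draw an outcome $o$ from the design of Appendix D and play its action $a_t=a(o)$. Update by (1) with $Z_t(\pi)=\lambda(\pi,o)\langle a_t,\varepsilon_t\rangle$, where $\lambda$ denotes the design's coefficients.

**Theorem 8.** *Suppose $\mathcal E\le V$ for a known $V\in(0,T]$. Algorithm 2 can be tuned so that:*

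*(a) on every compact convex set, $\mathrm{Reg}=O(K^4\ln T\cdot R_1(V))$;*

*(b) on the unit $\ell_q$ ball with $1<q\le2$, $\mathrm{Reg}=O(K^2(q-1)^{-2}R_q(V))$.*

Together with Theorems 1 and 2, this answers (Q2) for the worst convex set and for these balls. For $q=2$ the bound does not depend on $T$ at all. We have not optimized the powers of $K$.

## 5 Algorithms for Multiple Predictors

With $\sigma=2$, Lemma 5 involves the predictions only through their charges. We can therefore combine predictors by a full-information method. Start with $w_1^u=1$ for $u\in[M]$, and run Algorithm 1 with
$$m_t=\frac{\sum_uw_t^um_t^u}{\sum_uw_t^u},\qquad w_{t+1}^u=w_t^u\big(1-\tfrac12H_t(m_t^u)\big).\tag{2}$$
Use the epochs of Section 3, starting from the first budget that is at least $\max\{d,\sqrt{dT/k}\}$. In an epoch with budget $B$, take $n=B$ and $\sigma=2$, and reset all weights. If $16\ln M>\sqrt{dT}$, run Exp4 instead.

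**Theorem 9.** *For every $k\le\infty$, and without knowledge of $\mathcal E^*$,*
$$\mathrm{Reg}=O\big((d^2T\mathcal E^*)^{1/4}+\sqrt{dT/k}+d+\ln M\big).$$

For $M=N$ this matches Theorem 3. For $M=1$, $k=\infty$ and fixed $d$, the regret is always $O(\sqrt T)$, and it is $o(\sqrt T)$ whenever $\mathcal E=o(T)$. Theorem 2 of WLA shows that the corresponding adaptivity fails for pure actions.

Three questions remain open. We do not know the exact rate when $1<M<N$ and $\mathcal E^*$ is small. We have no formula for the rate of an arbitrary individual convex set. Finally, our algorithms enumerate the policies, and we have not given oracle-efficient versions.

## Appendix A. Auxiliary Lemmas

We use four classical facts.

- **(F1)** A binomial variable with mean $\bar n$ is at least $\lfloor\bar n\rfloor$ with probability at least $1/2$ (Kaas and Buhrman, 1980).
- **(F2)** If $z$ is the centroid of a compact convex set $\mathcal C$ of dimension at most $K$, then $z-(b-z)/K\in\mathcal C$ for all $b\in\mathcal C$ (see Bonnesen and Fenchel, 1934).
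- **(F3)** Every finite subset of $\mathbb R^K$ contains a *barycentric spanner*: at most $K$ vectors that represent every member with coefficients in $[-1,1]$ (Awerbuch and Kleinberg, 2008).
- **(F4)** For $1<q\le2$, we have $\|x+y\|_q^q+\|x-y\|_q^q\le2\|x\|_q^q+2\|y\|_q^q$ (Clarkson, 1936) and $\|x+y\|_q^2+\|x-y\|_q^2\ge2\|x\|_q^2+2(q-1)\|y\|_q^2$ (Ball, Carlen and Lieb, 1994).

**Lemma 10.** *Under update (1), put $\widetilde Z_t(f)=\psi_\zeta(\eta_fZ_t(f))/\eta_f$. For every expert $f^*$ and every $\tau\ge1$,*
$$\begin{aligned}\sum_{t\le\tau}\big(\langle Q_t,\mathcal M_t+Z_t\rangle-\mathcal M_t(f^*)-\widetilde Z_t(f^*)\big)\le{}&\sum_f\frac{W_1(f)}{\eta_f}+\frac{1-\ln W_1(f^*)}{\eta_{f^*}}\\&+\frac4{\zeta^2}\sum_{t\le\tau}\sum_f\frac{Q_t(f)Z_t(f)^2}{1/\eta_f+|Z_t(f)|}.\end{aligned}$$

*Proof.* Let $\Phi(W)=\sum_fW(f)/\eta_f\ge0$. Using $e^x\ge1+x$, and $e^{-x}\le1-x+x^2$ for $|x|\le1$, we get
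$$\Phi(W_t)\ge\Phi(Q_t)+\langle Q_t,\mathcal M_t\rangle-c_t,$$
$$\Phi(W_{t+1})\le\Phi(Q_t)-\langle Q_t,\widetilde Z_t\rangle+\sum_f\eta_fQ_t(f)\widetilde Z_t(f)^2.$$
With $\chi(z)=z-\psi_\zeta(z)+\psi_\zeta(z)^2$, these give
$$\langle Q_t,\mathcal M_t+Z_t\rangle-c_t\le\Phi(W_t)-\Phi(W_{t+1})+\sum_fQ_t(f)\frac{\chi(\eta_fZ_t(f))}{\eta_f}.$$
We have $\chi(z)=z^2$ for $|z|\le\zeta$ and $\chi(z)\le2+|z|$ otherwise. In both cases $\chi(z)\le4\zeta^{-2}z^2/(1+|z|)$. Finally, since $W_{\tau+1}(f^*)\le e$,
$$\sum_{t\le\tau}\big(c_t-\mathcal M_t(f^*)-\widetilde Z_t(f^*)\big)=\frac1{\eta_{f^*}}\ln\frac{W_{\tau+1}(f^*)}{W_1(f^*)}\le\frac{1-\ln W_1(f^*)}{\eta_{f^*}}.$$
Sum the previous display over $t$ and add this one. ∎

For probability measures $P,P'$, let $h^2(P,P')=1-\int\sqrt{dP\,dP'}$. The integral is called their affinity.

**Lemma 11.** *Let $P,P'$ be laws of a sequence of $T$ observations. Let $h_t^2$ be the value of $h^2$ between their conditional laws for observation $t$, as a function of the earlier observations. If $\sum_th_t^2\le1/8$ on an event $A$, then $P'(A)\ge P(A)-1/2$.*

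*Proof.* Let $P''$ use the conditional law of $P'$ in round $t$ if $\sum_{s\le t}h_s^2\le1/8$, and that of $P$ otherwise. Then $P''(A)=P'(A)$. The conditional distances between $P$ and $P''$ sum to at most $1/8$ on every path.

By backward induction, using $(1-x)(1-y)\ge1-x-y$ for $x,y\ge0$, the affinity of the remaining rounds is at least one minus the unspent part of this $1/8$. So $P$ and $P''$ have affinity at least $7/8$. Their total variation distance is at most $\sqrt{1-(7/8)^2}<1/2$. ∎

Our noise variable $\xi$ has density $\cos^2(\pi x/2)$ on $[-1,1]$. The square root of this density is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$ norm $\pi^2/4$. Hence
$$h^2(\xi,\xi+z)\le\pi^2z^2/8\le2z^2.\tag{3}$$

## Appendix B. Proofs for Lower Bounds

**Proof of Theorem 1.** *The class.* Let $D=\lfloor\ln N/\ln(KT)\rfloor$ and $d'=DK$, so that $d/(2\ln(KT))\le d'\le d$. The contexts form $D$ groups of size $T$. A *cell* is a pair $(x,i)$ of a context and an action $i\ne1$. A configuration $\omega$ selects at most one cell in each group. The policy $\pi_\omega$ plays $i$ at $x$ if $(x,i)$ is selected, and action 1 otherwise. There are at most $(KT)^D\le N$ such policies.

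*The environments.* Fix a real $n\in[d',T]$ and put
$$S=\lfloor T/n\rfloor,\qquad\nu=\tfrac14\sqrt{V/T},\qquad\sigma=\tfrac1{16}\min\{1,\sqrt{V/n}\}.$$
Then $\nu/\sigma=4\sqrt{\max\{V,n\}/T}\le4$.

We use only $S$ contexts per group, which gives $J=S(K-1)$ cells per group. These contexts arrive cyclically in the adversarial case and uniformly at random in the stochastic case. Their average number of occurrences is $\bar n=T/(DS)$, which lies in $[n/D,2n/D]$ and is at least 2.

Draw $\omega$ independently across groups. A group selects nothing with probability $1/2$, and otherwise selects one of its $J$ cells uniformly. With i.i.d. copies $\xi_t$ of $\xi$, set
$$m_t=(\tfrac12,\tfrac12+\sigma,\dots,\tfrac12+\sigma),\qquad\ell_t(i)=m_t(i)+\nu\xi_t-2\sigma\mathbb 1[(x_t,i)\text{ is selected}].$$
The losses lie in $[0,1]$. At most $D\lceil\bar n\rceil\le3n$ rounds involve a selected cell (in expectation, in the stochastic case). Hence $\mathcal E\le2T\nu^2+24n\sigma^2\le V$. In the adversarial case this holds for every realization of the noise.

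It therefore suffices to bound the average regret against $\pi_\omega$, and we may take the learner to be deterministic. The noise has mean zero, so we can compute regret with the noiseless losses. For these, $\pi_\omega$ is optimal in every round.

*One group.* Condition on the context sequence and on the selections of the other groups. Let $P_0$ be the law of the observations when this group selects nothing, and $P_c$ the law when it selects $c=(x,i)$. Let $n_x$ count the occurrences of $x$, and put
$$X_c=\sum_{t:x_t=x}a_t(i),\qquad\theta=\max\{1/k,\ \nu/(8\sigma)\}\le1.$$
Then:

1. under $P_0$, the regret in this group's rounds is $\sigma\sum_cX_c$;
2. under $P_c$, it is at least $\sigma(n_x-1)_+$ on the event $\{X_c<\theta\}$;
3. $P_c(X_c<\theta)\ge P_0(X_c<\theta)-1/2$.

The first two are immediate. For the third, consider the event $\{X_c<\theta\}$. If $\theta=1/k$, then $X_c=0$ and the conditional laws coincide. Otherwise they differ by shifts $\nu z_t$ with $\sum_t|z_t|=2\sigma X_c/\nu\le1/4$. In either case (3) gives $\sum_th_t^2\le1/8$, and Lemma 11 applies.

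Write $\beta_c=P_0(X_c<\theta)$. The group's average regret is at least
$$\frac\sigma2\sum_c\Big(\theta(1-\beta_c)+(\beta_c-\tfrac12)_+\frac{(n_x-1)_+}J\Big)\ge\frac\sigma4\sum_c\min\Big\{\theta,\frac{(n_x-1)_+}J\Big\}.$$
By (F1), $n_x-1\ge\lfloor\bar n\rfloor-1\ge\bar n/3$ with probability at least $1/2$. Sum over the groups, using $DJ\ge d'T/(4n)$ and $D\bar n\ge n$. Some environment then has
$$\mathrm{Reg}\ge\frac\sigma{32}\min\Big\{\frac{d'T\theta}n,\ n\Big\}.\tag{4}$$

*Choosing $n$.* Let primes denote quantities defined with $d'$ in place of $d$. With $q=1$ we have
$$\theta=\Omega\big((\max\{V,n\}/T)^{q/2}\big).\tag{5}$$
Take $n=\alpha_q'$ if $V\le\alpha_q'$, and $n=(\alpha_q')^{1-q/4}V^{q/4}\le V$ otherwise. Since $d'T^{1-q/2}=(\alpha_q')^{2-q/2}$, both choices give $d'T\theta/n=\Omega(n)$. Thus (4) is $\Omega(\sigma n)=\Omega(R_q'(V))$.

If $\sqrt{d'T/k}\ge\alpha_1'$, then the choice $n=\sqrt{d'T/k}$ and the bound $\theta\ge1/k$ give $\Omega(\Gamma_k'(V))$. Otherwise $\Gamma_k'\le R_1'$. Finally, passing from $d'$ to $d$ changes each rate by a factor of at most $\sqrt{d/d'}$. ∎

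**Proof of Theorem 2.** Keep $D$, the contexts, the prior, $\nu$ and $\sigma$. Use one cell per context, so that $J=S$, and set $d'=2D$. Let
$$m_t=-\sigma\mathbf e_1,\qquad\ell_t=m_t+\nu\xi_t\mathbf e_1-4\sigma\mathbb 1[x_t\text{ is selected}]\,\mathbf e_2.$$
Let $\pi_\omega$ minimize the noiseless loss in each context. This policy does not depend on $\sigma$. We have $\|\ell_t\|\le1$ and $\mathcal E\le2T\nu^2+96n\sigma^2\le V$.

Put $X_c=\sum_{t:x_t=x}(1-a_t(1))$ and $\theta=\frac12(\nu/(32\sigma))^q$. Property 1 holds as before. Every action satisfies $|a(2)|^q\le1-|a(1)|^q\le2(1-a(1))$. So on $\{X_c<\theta\}$, the rounds with context $x$ satisfy $a_t(1)\ge1/2$ and
$$\Big(\sum a_t(2)^2\Big)^{1/2}\le\Big(\sum|a_t(2)|^q\Big)^{1/q}\le\frac\nu{32\sigma}\le\frac18.$$
Under $P_c$, each such round has regret at least $4\sigma-\sigma-\sigma/2\ge\sigma$, which gives property 2. The normalized shifts $z_t=4\sigma a_t(2)/(\nu a_t(1))$ satisfy $\sum z_t^2\le1/16$, so (3) and Lemma 11 give property 3.

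Thus (4) and (5) hold, and the same choice of $n$ yields $\Omega(R_q'(V))$. Here $d/d'\le K\ln(KT)$. ∎

**Proof of Theorem 3.** Use the construction of Theorem 1 with $\sigma=1/16$. Supply one predictor for each configuration, equal to its noiseless loss, and pad the list with copies. The list is the same function of the context in all environments, and $\mathcal E^*\le T\nu^2\le V$.

Then (4) holds with $\theta=\max\{1/k,\frac12\sqrt{V/T}\}$. Take $n=\max\{\sqrt{d'T/k},(d'^2TV)^{1/4}\}$, which lies in $[d',T]$. Since $d'T\theta/n\ge n/2$, the regret is $\Omega(n)$. ∎

## Appendix C. Omitted Details for Divisible Actions

### C.1 Known error

**Proof of Lemma 5.** The parameter range gives $K\gamma\le1$, $K\mu\le1/2$ and $\gamma/\mu=dT/n^2\ge1$. We drop the index $t$ within a round and write $\|\cdot\|$ for the maximum norm.

*Sampling.* We have
$$r(i)\le\tfrac14\max\{p(i),\gamma\},\qquad\text{and}\qquad r(i)\ge\gamma/8\ \text{ if }p(i)\ge\gamma/k.\tag{6}$$
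The second bound holds because rounding then at most doubles the dose. The first gives $2\sum_ir(i)\le(1+K\gamma)/2\le1$, so step 4 is well defined.

Since $r(i)\theta(i)=p(i)/4$, we have $\mathbb E_t[a\mid j]=\mathbf e_j+\frac14(p-\mathbf e_j)$, and hence $\mathbb E_ta=p$. The same identity gives
$$\mathbb E_t[Z(f)\mid j]=\varepsilon(b(f))-\varepsilon(j),\qquad\mathbb E_t\langle Q,\mathcal M+Z\rangle=\langle\bar p,\ell\rangle-\langle p,\varepsilon\rangle.\tag{7}$$

*The comparator.* Let $f^*=(\pi,l)$, $b^*=b(f^*)$ and $\beta=(2\|\varepsilon\|-\sigma_l)_+$. An expert of level $l$ only recommends actions $i$ with $l_t(i)\le l$, so $p(b^*)\ge\mu2^{-l}\ge\gamma/k$. Apply Lemma 4 conditionally on $j$, with $J=2$, $\rho=1$ and $w=r(b^*)\ge\gamma/8$:
$$\mathbb E_t[\widetilde Z(f^*)\mid j]\le\max\{\varepsilon(b^*)-\varepsilon(j),-\sigma_l\}\le\varepsilon(b^*)-\varepsilon(j)+\beta.$$
If $b^*\ne\pi(x)$, then $m(b^*)<m(\pi(x))-\sigma_l$. So in all cases $\ell(b^*)\le\ell(\pi(x))+\beta$. Therefore
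$$\mathbb E_t[\mathcal M(f^*)+\widetilde Z(f^*)]\le\ell(\pi(x))-\langle p,\varepsilon\rangle+2\beta.\tag{8}$$

*Exploration.* Using $\mu_t(i)g(i)\le\mu\sigma$ and $2\|\varepsilon\|\le\sigma_l+\beta$,
$$\langle p-\bar p,\ell\rangle=\sum_i\mu_t(i)\big(\ell(i)-\langle\bar p,\ell\rangle\big)\le\sum_i\mu_t(i)\big(g(i)+2\|\varepsilon\|\big)\le\frac{2n\sigma_l}T+\beta.\tag{9}$$

*The terms of Lemma 10.* Suppose action $i$ is tested. The experts recommending $i$ have rates at most $\eta_{l_t(i)}$ and total mass $\bar p(i)\le2p(i)$. So the round contributes at most
$$16\,\bar p(i)\,\frac{16y^2/p(i)^2}{1/\eta_{l_t(i)}+4|y|/p(i)}\le512H_t(m_t)$$
to the last term. Since $\ln N\ge1$, the first two terms total at most
$$\frac2{\eta_0}+\frac{1+\ln N+l\ln4}{\eta_l}\le64(l+1)n\sigma_l.$$
Take expectations in Lemma 10, noting that $\{t\le\tau\}$ is determined before round $t$. Substituting (7)–(9) proves the first claim.

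For the second claim, use (6) and $\eta_{l_t(i)}/p(i)\le\eta_0/\mu$:
$$\mathbb E_tH_t(v)\le\|\ell-v\|^2\sum_i\frac{2r(i)\eta_{l_t(i)}}{p(i)}\le\|\ell-v\|^2\,\frac{K\eta_0\gamma}{2\mu}=\frac{d^2T}{32\sigma n^3}\|\ell-v\|^2.\qquad∎$$

Since $2x-\sigma_l\le x^2/\sigma_l$ and $\|\varepsilon_t\|_\infty\le1$, we also have
$$\sum_t(2\|\varepsilon_t\|_\infty-\sigma_l)_+\le\frac{\mathcal E}{\sigma_l}\mathbb 1[\sigma_l<2].\tag{10}$$

**Proof of Theorem 6.** Let $n_0=\max\{\alpha_1,\sqrt{dT/k}\}$. For $n_0\le n\le\sqrt{dT}$, Lemma 5 with $l=0$ and (10) give
$$\mathrm{Reg}\le66n\sigma+\frac{3\mathcal E}\sigma\mathbb 1[\sigma<2]+\frac{16\,\alpha_1^3\,\mathcal E}{\sigma n^3}.$$
If $V\le n_0$, take $n=n_0$ and $\sigma=\sqrt{V/n_0}$. The bound is at most $85\sqrt{n_0V}$, and $\sqrt{n_0V}$ equals $R_1(V)$ or $\Gamma_k(V)$.

If $V>n_0$, take $\sigma=2$ and $n=\max\{(d^2TV)^{1/4},\sqrt{dT/k}\}=\max\{R_1(V),\Gamma_k(V)\}$. The bound is at most $74n$. ∎

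### C.2 Unknown error

**Lemma 12.** *Consider the epoch scheme with first budget $B_{\min}\ge1/2$, and let $\bar R\in[B_{\min},\sqrt{dT}]$. Fix a policy, and write $H$ for the total charge of an epoch. Suppose that, conditionally on the history at its start, an epoch with budget $B$ satisfies:*

*(i) its expected regret is at most $A_1B+A_2+512\,\mathbb EH$;*

*(ii) $\mathbb EH\le B/4$ if $B\ge\bar R$.*

*Then the total expected regret is $O((A_1+1)\bar R+A_2\ln T)$.*

*Proof.* There are $O(\ln T)$ budgets, which accounts for the term in $A_2$. An epoch with $B<\bar R$ does not have the last budget, so $H\le B+1\le3B$. These budgets sum to at most $2\bar R$.

Number the remaining budgets $u=0,1,\dots$. Budget $u$ is at most $2^{u+1}\bar R$. By (ii) and Markov's inequality, it is reached with probability at most $4^{-u}$. Summing (i) proves the claim. ∎

**Proof of Theorem 7.** Take $\bar R=\max\{1,R_1(\mathcal E)\}$. If $B\ge\bar R$, then $B^2n^2=\max\{\alpha_1^2B^2,B^4\}\ge\alpha_1^3\mathcal E$. Lemma 5 gives $\mathbb EH\le\alpha_1^3\mathcal E/(32Bn^2)\le B/32$, which is (ii).

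For (i), let $l$ be the first level with $\sigma_l\ge\min\{2,\sqrt{\mathcal E/n}\}$. Every level is allowed in Lemma 5 because $k=\infty$. Also $l=O(\ln T)$, because $\sigma\ge1/(2T)$.

Put $U=\min\{2n,\sqrt{n\mathcal E}\}$. Then $n\sigma_l\le\max\{B,2U\}$, and the right side of (10) is at most $U$. If $n=B$, then $U\le2B$. If $n=\alpha_1$, then $U\le2R_1(\mathcal E)$. So (i) holds with $A_1=O(\ln T)$ and $A_2=O(\bar R\ln T)$, and Lemma 12 completes the proof. ∎

### C.3 Multiple predictors

**Proof of Theorem 9.** If $16\ln M>\sqrt{dT}$, then Exp4 has regret $O(\sqrt{dT})=O(\ln M)$ (Auer et al., 2002). Assume otherwise, and consider one epoch.

By (2) and convexity of $H_t$, the final total weight is at most $M\exp(-\frac12\sum_tH_t(m_t))$. Since $1-x/2\ge e^{-x}$ on $[0,1]$, predictor $u$ has final weight at least $\exp(-\sum_tH_t(m_t^u))$. Hence
$$H\le2\sum_tH_t(m_t^u)+2\ln M.$$
Choose the best predictor and apply the second part of Lemma 5 with $n=B$ and $\sigma=2$:
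$$\mathbb EH\le\frac{d^2T\mathcal E^*}{32B^3}+2\ln M.$$
So (ii) of Lemma 12 holds with $\bar R=\max\{B_{\min},(d^2T\mathcal E^*)^{1/4},16\ln M\}\le\sqrt{dT}$. The first part of Lemma 5 with $l=0$ gives (i) with $A_1=132$ and $A_2=0$. Since $B_{\min}\le2\max\{d,\sqrt{dT/k}\}$, the theorem follows. ∎

## Appendix D. Omitted Details for Convex Action Sets

In Algorithm 2 we have $\mu\le\gamma\le1$ and $\mu\le1/2$. Fix a round, drop its index, and let $\bar b=\sum_\pi Q(\pi)b(\pi)\in\mathcal C$.

A *design* is a distribution on finitely many outcomes $o$, with actions $a(o)\in\mathcal A$ and real coefficients $\lambda(\pi,o)$. Call it *$(q,C,\rho)$-admissible* if there are a point $b_0\in\mathcal A$ and a number $\kappa\in(0,1]$, with $\kappa=1$ when $\sigma=4$, such that for all $\pi\in\Pi$ and $v\in\mathbb R^K$:

- **(D1)** $\mathbb E[\lambda(\pi,o)a(o)]=b(\pi)-b_0$, and $\langle b(\pi)-b_0,v\rangle^2\le C\kappa\|v\|^2$;
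- **(D2)** $\lambda(\pi,\cdot)$ vanishes outside at most $2K$ outcomes, whose probabilities lie in $[w_\pi,\rho w_\pi]$ for some $w_\pi\ge\gamma\kappa/C$;
- **(D3)** $\sum_{\pi'}Q(\pi')\,\mathbb E\lambda(\pi',o)^2\le C(\gamma/\mu)^{(2-q)/q}$;
- **(D4)** $\langle\mathbb Ea(o)-\bar b,\ m+v\rangle\le\mu(\sigma+2\|v\|)$.

**Lemma 13.** *With $(q,C,\rho)$-admissible designs, where $C,\rho\ge1$, Algorithm 2 can be tuned so that $\mathrm{Reg}=O((C+K^2\rho^2)R_q(V))$.*

*Proof.* By (D1), $\mathbb E_t\langle Q,\mathcal M+Z\rangle=\langle\bar b,\ell\rangle-\langle b_0,\varepsilon\rangle$. Fix $\pi$ and put $u=\langle b(\pi)-b_0,\varepsilon\rangle$. Since $w_\pi/(2\eta)\ge\kappa\sigma$, Lemma 4 gives
$$\mathbb E_t[\mathcal M(\pi)+\widetilde Z(\pi)]\le\langle b(\pi),\ell\rangle-\langle b_0,\varepsilon\rangle+(|u|-\kappa\sigma)_+.$$
The last term is at most $u^2/(4\kappa\sigma)\le C\|\varepsilon\|^2/(4\sigma)$. It vanishes when $\sigma=4$, because then $\kappa=1$ and $|u|\le2\|\varepsilon\|\le4$.

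Let $\beta=(2\|\varepsilon\|-\sigma)_+\le\|\varepsilon\|^2/\sigma$, which also vanishes when $\sigma=4$. Remapping increases the loss of $\pi$ by at most $\beta$. By (D4), the learner's expected loss is at most $\langle\bar b,\ell\rangle+2\mu\sigma+\beta$.

Let $\alpha$ be $\alpha_q$ with $\ln N$ in place of $d$. Then $\gamma(\gamma/\mu)^{(2-q)/q}=(\alpha/n)^{(4-q)/q}$. The first two terms of Lemma 10 total at most $(2+\ln N)/\eta\le6Cn\sigma$. Bounding its last term with (D3), we obtain
$$\mathrm{Reg}\le(6C+2)n\sigma+32K^2\rho^2\Big(\frac\alpha n\Big)^{\frac{4-q}q}\frac{\mathcal E}\sigma+\Big(2+\frac C4\Big)\frac{\mathcal E}\sigma\mathbb 1[\sigma<4].$$
If $V\le\alpha$, take $n=\alpha$ and $\sigma=\sqrt{V/\alpha}$. Otherwise take $\sigma=4$ and $n=\alpha^{1-q/4}V^{q/4}$, for which $(\alpha/n)^{(4-q)/q}V=n$. Both choices are in the allowed range, and $\alpha\le\alpha_q$. ∎

**Lemma 14.** *Every compact convex set has $(1,C,1)$-admissible designs with $C=O(K^4\ln T)$.*

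*Proof.* If $\mathcal C$ is a point, play it and take $\lambda=0$. Otherwise work in its affine hull. Let $z$ be its centroid, and put $p=(1-\mu)\bar b+\mu z$, a relative interior point. For $b\in\mathcal C$, define
$$\varphi(b)=\min\{x\ge0:\ p-b\in x(\mathcal C-p)\}.$$
This measures how hard it is to offset a probe toward $b$ by a move in the opposite direction. We claim that
$$\varphi\le(K+1)/\mu,\qquad\sum_\pi Q(\pi)\varphi(b(\pi))\le2K+1.\tag{11}$$

For the first bound, (F2) gives $p-b=(p-z)+(z-b)\in(K+1)(\mathcal C-z)$, and convexity gives $\mu(\mathcal C-z)\subset\mathcal C-p$.

For the second, let $P$ be the polar of $\mathcal C-p$, so that $\varphi(b)=\max_{f\in P}\langle f,p-b\rangle$. Let $f_0$ be the centroid of $P$. By (F2), $\langle(K+1)f_0-f,b-p\rangle\le K$ for all $f\in P$. Hence
$$\varphi(b)\le K+(K+1)\langle f_0,p-b\rangle.$$
Average over $Q$ and use $\langle f_0,p-\bar b\rangle=\frac\mu{1-\mu}\langle f_0,z-p\rangle\le1$. This proves (11).

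Let $j(\pi)$ be the least integer $j\ge0$ with $\varphi(b(\pi))\le2^j$. By (11), there are at most $J=O(\ln T)$ possible values, $2^{j(\pi)}\le2(K+1)/\mu$, and $\sum_\pi Q(\pi)2^{j(\pi)}\le4K+3$.

For each $j$, take a barycentric spanner $(v_{j,i})_i$ of $\{b(\pi)-p:j(\pi)=j\}$. Write $b(\pi)-p=\sum_ic_i(\pi)v_{j(\pi),i}$ with $|c_i(\pi)|\le1$. Put
$$\delta=\frac1{3KJ},\qquad\theta_j=\min\{1,2^{-j}/\gamma\},\qquad w_j=\delta\max\{2^{-j},\gamma\}\le\delta,$$
so that $w_j\theta_j=\delta2^{-j}$. For each $(j,i)$, create three outcomes:

| Action | Probability | Coefficient if $j(\pi)=j$ |
|---|---|---|
| $p+\theta_jv_{j,i}$ | $w_j$ | $c_i(\pi)2^j/\delta$ |
| $p$ | $w_j$ | $-c_i(\pi)2^j/\delta$ |
| $p-2^{-j}v_{j,i}$ | $\delta$ | $0$ |

All other coefficients are zero, and the remaining probability goes to the action $p$. Every action lies in $\mathcal C$, the third by the definition of $\varphi$.

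The mean action is $p$, and $p-\bar b=\mu(z-\bar b)$ with $z,\bar b\in\mathcal C$, which gives (D4). Conditions (D1) and (D2) hold with $b_0=p$, $\kappa=1$ and any $C\ge\max\{4,1/\delta\}$. Finally, for $j=j(\pi)$,
$$\mathbb E\lambda(\pi,o)^2\le\frac{2K}\delta\,2^j\max\{1,\gamma2^j\}\le\frac{4K(K+1)}\delta\,2^j\,\frac\gamma\mu.$$
Averaging over $Q$ gives (D3) with $C=O(K^4J)$. ∎

**Lemma 15.** *For $1<q\le2$, the unit $\ell_q$ ball has $(q,C,\rho)$-admissible designs with $C=40K/(q-1)$ and $\rho=5/(q-1)$.*

*Proof.* Let $\kappa=\min\{1,\sigma/\|m\|\}$, with $\kappa=1$ if $m=0$. Put $b_0=\bar b$, $p=(1-\mu\kappa)\bar b$ and $r=1-\|p\|_q$. Then $r\ge\mu\kappa$ and $r\ge1-\|\bar b\|_q$.

The second inequality of (F4) gives, for every $b$ in the ball,
$$\|b-\bar b\|_q^2\le\frac8{q-1}\Big(1-\Big\|\frac{b+\bar b}2\Big\|_q\Big).$$
Every point of the convex set $\mathcal C$ has $\ell_q$ norm at least $1-\kappa$. Using this for the first bound below, and Jensen's inequality for the second,
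$$\|b(\pi)-\bar b\|_q^2\le\frac{8\kappa}{q-1},\qquad\sum_\pi Q(\pi)\|b(\pi)-\bar b\|_q^2\le\frac{8r}{q-1}.\tag{12}$$

Set $w=\max\{r,\gamma\kappa\}/(4K)$ and $\theta=(r/(4Kw))^{1/q}$. Then $4Kw\le1$ and $\mu/\gamma\le\theta^q\le1$. For $i\in[K]$ and $s=\pm1$, define
$$u_{i,s}=p+s\theta\mathbf e_i,\qquad c_{i,s}=1+\frac{\|u_{i,s}\|_q^q-1}q\in\Big[1-\frac1q,\ \frac52\Big].$$
Young's inequality gives $c_{i,s}\ge\|u_{i,s}\|_q$. Outcome $(i,s)$ has probability $wc_{i,s}$, action $u_{i,s}/c_{i,s}$, and coefficients
$$\lambda(\pi,(i,s))=\frac{s\,\langle b(\pi)-\bar b,\mathbf e_i\rangle}{2w\theta}.$$

The first inequality of (F4) gives $c_{i,+}+c_{i,-}\le2+2\theta^q$. So the remaining probability $w_0$ satisfies
$$w_0\ge1-2Kw-r/2\ge(1-2Kw)(1-r)=(1-2Kw)\|p\|_q.$$
With probability $w_0$, play the feasible action $(1-2Kw)p/w_0$, with zero coefficients. If $w_0=0$, then $p=0$ and this outcome is omitted.

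The mean action is $p$, and $\langle p-\bar b,m+v\rangle\le\mu\kappa(\|m\|+\|v\|)\le\mu(\sigma+\|v\|)$, which is (D4). Condition (D1) follows from $u_{i,+}-u_{i,-}=2\theta\mathbf e_i$ and (12). Condition (D2) holds with $w_\pi=(1-1/q)w$.

Finally, $\mathbb E\lambda(\pi,o)^2\le5\|b(\pi)-\bar b\|_2^2/(4w\theta^2)$. Since $\|\cdot\|_2\le\|\cdot\|_q$, (12) bounds its average over $Q$ by
$$\frac{10r}{(q-1)w\theta^2}=\frac{40K}{q-1}\,\theta^{q-2}\le C\Big(\frac\gamma\mu\Big)^{\frac{2-q}q},$$
which is (D3). ∎

**Proof of Theorem 8.** Combine Lemma 13 with Lemma 14 for part (a), and with Lemma 15 for part (b). ∎
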